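# The Price of Batched Feedback for Quadratic Reward Modeling in RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Human preference labels are usually collected in a few batches. An offline optimal design is known to be minimax optimal on the hardest pool of completions, yet on a given pool feedback can save many labels. We determine how this saving grows with the number of batches for quadratic rewards $x^\top\Theta x$ on an $n$-dimensional embedding, a linear Bradley–Terry model of dimension $d\asymp n^2$. With $R$ batches, simple regret $\varepsilon$ takes
$$\frac{1}{\varepsilon^2}\Big(n^2+\frac{n^3}{R^4}\Big)$$
labels, up to powers of $\log n$. This holds for every $R$ and every $\varepsilon\le 1/(4n)$, with no assumption on the rank or eigengap of $\Theta$. The upper bound combines an offline design with a noisy Chebyshev iteration. The lower bound rests on a new communication lower bound for the top eigenvector. That bound also shows that the Lanczos method uses a nearly optimal number of rounds, even among algorithms that make $n^2/\operatorname{polylog} n$ arbitrary linear measurements.

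## 1 Introduction

Reinforcement learning from human feedback (RLHF) fits a reward model to comparisons between completions (Christiano et al., 2017). It has two costs: the labels, and the round trips to the labelers.

Scheid et al. (2024) study the case of one round trip. For linear rewards in dimension $d$, they show that a Kiefer–Wolfowitz design reaches simple regret $\varepsilon$ with $\tilde O(d^2/\varepsilon^2)$ labels, and that this is optimal for a worst-case pool. In their Section 3.3 they propose batched collection as the practical regime and observe that its efficiency depends on the batch size. They leave this dependence open.

A worst case over pools cannot reveal the dependence, because on the hardest pool one batch is already optimal. We therefore fix a natural model, a quadratic head on a frozen embedding. The best completion is then a top eigenvector of the unknown matrix. For rank-one matrices, adaptivity is known to save a factor $n$ (Lattimore and Hao, 2021). With a constant relative eigengap, logarithmically many power iterations suffice (Huang et al., 2021). We treat arbitrary matrices and every number of batches.

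Our contributions are the following.

- We give an $R$-batch algorithm that uses $\tilde O((n^2+n^3/R^4)/\varepsilon^2)$ labels (Theorem 1).
- We prove a matching lower bound for every $R$, even when batch sizes are chosen adaptively (Theorem 3). In terms of $d$, the cost falls as $R^{-4}$ from $d^{3/2}/\varepsilon^2$ to $d/\varepsilon^2$, which it reaches at $R\approx d^{1/8}$.
- The lower bound applies to any protocol that reveals at most $n^2/\operatorname{polylog} n$ nats (Theorem 2). It yields nearly tight bounds on the rounds of linear measurements, and on the streaming passes, needed to find a top eigenvector (Corollary 2).

## 2 Setting

### 2.1 Background on RLHF

A completion $a$ has reward $r(a)=\langle\theta^\star,\psi(a)\rangle$, where $\psi$ is known and $\theta^\star$ is not. Shown a pair $(a,a')$, a labeler prefers $a$ with probability $\sigma(r(a)-r(a'))$, where $\sigma(s)=1/(1+e^{-s})$. Labels are independent given the pairs, and pairs may be repeated. As in Scheid et al. (2024), $\theta^\star$ and all features lie in the Euclidean unit ball, and the pool may be infinite.

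### 2.2 Batched RLHF as a Dueling Bandit Problem

There is one prompt. Its completions are the points $x$ of the unit ball of $\mathbb R^n$, with $\psi(x)=xx^\top$. Thus $d=n(n+1)/2$.

**Assumption 1.** The reward is $r(x)=x^\top\Theta x$, where $\Theta$ is symmetric and $\|\Theta\|_F\le1$.

An *$R$-batch algorithm* submits $R$ lists of pairs and then outputs a completion $\hat x$. Each list, including its length, may depend on earlier labels and on internal randomness. The simple regret is
$$\max\{\lambda_{\max}(\Theta),0\}-\hat x^\top\Theta\hat x .$$
Let $T_R(n,\varepsilon)$ be the least $T$ for which some $R$-batch algorithm always uses at most $T$ labels and, for every $\Theta$, has regret at most $\varepsilon$ with probability at least $3/4$.

Throughout, $n$ exceeds an absolute constant and $0<\varepsilon\le1/(4n)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean or operator norm and $P_E$ for the orthogonal projection onto $E$.

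### 2.3 Parameter Estimation

For unit vectors $x,y$, the completions $(x+y)/2$ and $(x-y)/2$ differ in reward by $x^\top\Theta y\in[-1,1]$. Classical inverse binomial sampling estimates this difference without bias.

**Lemma 1.** *For every $k\ge1$, repeated labels of this pair give an estimate of $x^\top\Theta y$ whose error has mean zero, variance at most $C/k$ and fourth moment at most $C/k^2$. It reads more than $12k$ labels with probability at most $e^{-ck}$.*

We call this a *reading of precision $k$* and order $12k$ labels for it. All proofs are in Appendix A.

## 3 Offline and Online Algorithms

### 3.1 Batched Chebyshev Design

The first batch is an offline design that finds $\hat\Theta$ with $\|\hat\Theta-\Theta\|\le\Delta$. Later batches use $\hat\Theta$ as a preconditioner. With $\hat\lambda=\lambda_{\max}(\hat\Theta)$ and a trial value $z$, put
$$D=(\hat\lambda+2\Delta)I-\hat\Theta,\qquad X_z=I-D^{-1/2}(zI-\Theta)D^{-1/2}.$$
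The matrix $X_z$ has an eigenvalue above $1$ exactly when $\lambda_{\max}(\Theta)>z$. One batch of $n$ readings gives an unbiased estimate of a product $X_zy$. We run the recurrence
$$y_{-1}=0,\qquad y_0\text{ uniform on the unit sphere},\qquad y_{s+1}=2Xy_s-y_{s-1}+\xi_s,\tag{1}$$
where $X=X_z$ and $\xi_s$ is the estimation error.

**Lemma 2.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $X\succeq0$ satisfy $\lambda_{\max}(X)\ge1+\eta$ for some $\eta\in(0,1/64]$, and let $t=\lceil C_1\eta^{-1/2}\log(n/\eta)\rceil$. Suppose that, given the past, $\xi_s$ has mean zero and covariance at most $\frac{c_1\eta}{tn}\|y_s\|^2I$. Then with probability at least $1/2$, some $y_s\neq0$ with $s\le t$ satisfies $y_s^\top Xy_s\ge(1-\eta)\|y_s\|^2$.*

**Algorithm 1 (Batched Chebyshev Design).** The input is $\Delta\in[\varepsilon/2,\varepsilon\sqrt n]$.

1. Read all $n^2$ entries of $\Theta$ with precision $\lceil Cn/\Delta^2\rceil$, and symmetrize to get $\hat\Theta$. Let $x$ be its top unit eigenvector. Set $\ell=\hat\lambda-\Delta$ and $w=2\Delta$.
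2. While $w>\varepsilon$, perform the following stage. Let $j$ be the number of stages that will follow it.
   - Set $z=\ell+w/2$ and $\eta=w/(128\Delta)$, and take $t$ from Lemma 2.
   - In $t$ batches, run $j+6$ independent copies of (1), with readings of precision $\lceil Cnt/(\eta\Delta^2)\rceil$.
   - The *candidates* are the normalized vectors $D^{-1/2}y_s$. In one more batch, read their rewards with precision $\lceil n/w^2\rceil$.
   - If some reading is at least $z-w/8$, replace $x$ by that candidate and $\ell$ by $\ell+w/4$.
   - Replace $w$ by $3w/4$.
3. Output $x$ if $\ell\ge0$, and $0$ otherwise.

**Theorem 1.** *For every $R\ge1$, Algorithm 1 with a suitable $\Delta$ shows that*
$$T_R(n,\varepsilon)\le\frac{C}{\varepsilon^2}\Big(n^2\log^2n+\frac{n^3\log^4n}{R^4}\Big).$$

### 3.2 The Offline and Online Extremes

**Corollary 1.** *One batch of $Cn^3/\varepsilon^2$ labels achieves regret $\varepsilon$ with probability at least $3/4$. So do $Cn^{1/4}\log n$ batches with $Cn^2\log^2n/\varepsilon^2$ labels in total.*

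## 4 Lower Bound

### 4.1 The Hard Instance

Let $L=\lceil20\log_2n\rceil$ and $m=\lfloor n/(2L)\rfloor$. Split $2Lm$ coordinates into blocks $0,\dots,2L-1$ of size $m$, indexed cyclically. Let $O_1,\dots,O_{2L}$ be independent Haar orthogonal $m\times m$ matrices.

Let $W$ be the orthogonal matrix that maps block $i-1$ to block $i$ by $O_i$ and fixes the leftover coordinates. Fix a unit vector $e$ in block $0$ and an integer $K\in[24,n^{1/4}]$. Define
$$H=\frac{W+W^\top}2+\frac{12}K\,ee^\top .$$
Call $x$ *good* if $\|x\|\le1$ and $x^\top Hx\ge\lambda_{\max}(H)-1/(2K^2)$.

**Lemma 3.** *With probability at least $0.99$, every good $x$ satisfies*
$$|\langle x,e\rangle|\ge\sqrt{K/24}\;\omega(x),\qquad\text{where }\ \omega(x)=\big(K^{-2}+\|x-Wx\|^2\big)^{1/2}.$$

Informally, a good vector must follow the orbit of $e$ under $W$ for about $K$ steps. We show that a batch advances only $O(L)$ steps.

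Give $O_i$ to player $i$. Team $\mathsf A$ consists of players $1,\dots,L$, and team $\mathsf B$ of the others. In a *protocol*, players write messages on a board that initially holds public randomness. Each message is a possibly randomized function of the board and the writer's matrix. Only team $\mathsf A$ writes during odd *turns*, and only team $\mathsf B$ during even turns. The output is a function of the final board. The *information* $\mathcal I$ is the mutual information between the matrices and that board.

**Lemma 4.** *An $R$-batch algorithm with at most $T$ labels, run on $\Theta=\Delta H$, can be simulated exactly by a protocol with $2R$ turns and $\mathcal I\le3L\Delta\sqrt{mT}$.*

### 4.2 Separating Known from Unknown Directions

The budget we must allow gives partial information about every direction. An argument that loses a small amount per turn for this information cannot give the exponent $4$. We remove its effect by multiplying $L$ independent matrices, after making the well-known directions public.

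To *expose* a vector $v$ at player $i$ is to write its trajectory through that player's team. This means $O_iv,\ O_{i+1}O_iv,\dots$ forwards and $O_{i-1}^\top v,\dots$ backwards. Let $V_i$ be the span of the vectors at which exposures have made $O_i$ public. Within a team $V_{i+1}=O_iV_i$, and we call the common dimension the team's *rank*.

Let $\mu$ be the conditional law of the matrices given the board. Each message involves only one matrix, so $\mu$ is always a product measure. Let $\nu$ be the product of Haar measures conditioned only on the public restrictions $O_i|_{V_i}$.

A *probe* at player $i$ evaluates $O_i$ on at most $L$ adaptively chosen orthonormal vectors of $V_i^\perp$. Before its last evaluation, at $v$ say, it names a subspace $E$ of dimension at most $m/128$. It *succeeds* if $\|P_EO_iv\|>1/4$.

If the rank is at most $m/4$, then under $\nu$ the vector $O_iv$ is conditionally uniform on the sphere of a subspace of dimension at least $m/2$. So $\|P_EO_iv\|$ has mean at most $1/8$. By Fact 4 in Appendix B, the probe succeeds with $\nu$-probability at most $e^{-c_0m}$, for an absolute constant $c_0>0$. Put
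$$p=e^{-c_0m/3},\qquad \rho=\min\{1/128,\ c_0/10\}.$$
A team is *clean* if its rank is at most $\rho m$ and no probe at any of its players succeeds with $\mu$-probability greater than $p$.

**Lemma 5.** *One can append messages of the writing team to each turn, ignored by the original protocol, so that with probability at least $1-CL\mathcal I/m^2$ both teams are clean initially and after every turn.*

Let $U_{\mathsf A}=O_L\cdots O_1$ and $U_{\mathsf B}=O_{2L}\cdots O_{L+1}$. In the next two lemmas, expectations are under $\mu$. Both lemmas also hold with the teams exchanged.

**Lemma 6.** *Let team $\mathsf A$ be clean. Expose fewer than $L$ adaptively chosen orthonormal vectors of $V_1^\perp$ at player 1, and let $\mathcal H$ be the resulting history. Outside a set of histories of probability at most $16Lp$, every $v\in V_1^\perp$ orthogonal to these vectors satisfies*
$$\big\|\mathbb E[U_{\mathsf A}v\mid\mathcal H]\big\|\le2^{-L}\|v\|,\qquad \mathbb E\big[(U_{\mathsf A}v)(U_{\mathsf A}v)^\top\mid\mathcal H\big]\preceq\frac{257}m\|v\|^2I .$$

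### 4.3 Progress in One Turn

We now work on $\mathbb R^{2m}$, the sum of blocks $0$ and $L$. Extend $U_{\mathsf A}$ and $U_{\mathsf B}$ by zero, so that $U=U_{\mathsf A}+U_{\mathsf B}$ is orthogonal and exchanges the two blocks. Let $Q_{\mathsf A}$ project onto $V_1^\perp$ inside block $0$, and let $Q_{\mathsf B}$ project onto $V_{L+1}^\perp$ inside block $L$. Write
$$U=M+N_{\mathsf A}+N_{\mathsf B},\qquad N_{\mathsf A}=UQ_{\mathsf A},\qquad N_{\mathsf B}=UQ_{\mathsf B}.$$
The partial isometry $M$ is public. With $z=1-1/K$, define
$$G=(I-zM)^{-1},\qquad G^{\mathsf A}=\big(I-z(M+N_{\mathsf A})\big)^{-1}.$$
The quantity $\|Ge\|^2$ measures how much of the orbit of $e$ is public. The matrix $G^{\mathsf A}$ does not change during a turn of team $\mathsf A$. The next lemma therefore makes $G$ nearly a martingale and bounds its increments.

**Lemma 7.** *Let both teams be clean, and put $\beta=51KL^{5/2}/\sqrt m$. Then*
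$$\|\mathbb EG^{\mathsf A}-G\|\le\beta,\qquad \mathbb E\|(G^{\mathsf A}-G)e\|^2\le C\langle e,Ge\rangle\frac{\operatorname{tr}G}m+2\beta^2 .$$

**Theorem 2.** *There are absolute constants $C_2,c_2>0$ with the following property. Let $1\le R\le c_2n^{1/4}/\log^2n$ and $K=\lceil C_2RL\rceil$. A protocol with $2R$ turns and $\mathcal I\le c_2n^2/\log^3n$ outputs a good vector with probability at most $1/10$.*

Our main lower bound follows. It matches Theorem 1 up to powers of $\log n$.

**Theorem 3.** *For every $R\ge1$,*
$$T_R(n,\varepsilon)\ge\frac c{\varepsilon^2}\Big(n^2+\frac{n^3}{R^4\log^{11}n}\Big).$$

Theorem 2 also applies to other ways of accessing a matrix.

**Corollary 2.** *Let $1\le R\le c_2n^{1/4}/\log^2n$. Suppose that for every symmetric $n\times n$ matrix $A$ with $\|A\|\le2$, an algorithm outputs, with probability at least $3/4$, a unit vector $x$ with $x^\top Ax\ge\lambda_{\max}(A)-c/(R\log n)^2$.*

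*(a) If it uses $R$ rounds of exact linear measurements $\langle B,A\rangle$, it makes at least $cn^2/\log^5n$ of them.*

*(b) If it uses $R$ passes over the entries in adversarial order, it needs at least $cn^2/(R\log^4n)$ bits of memory.*

For comparison, the Lanczos method reaches error $O(\log^2n/R^2)$ with one matrix-vector product per round (Kuczyński and Woźniakowski, 1992).

## 5 Related Work

The model and the question come from Scheid et al. (2024). Work on batched linear and dueling bandits shows that few batches suffice for the usual regret bounds (Ruan et al., 2021; Agarwal et al., 2022). For a given linear action set, Maiti et al. (2026) characterize the cost of fixed designs and construct a set on which adaptivity gains a polynomial factor. They compare the two extremes of adaptivity.

For quadratic bandits with numerical rewards, Lattimore and Hao (2021) obtain the adaptive rate $n^2/\varepsilon^2$ and the non-adaptive lower bound $n^3/\varepsilon^2$ in rank one. Huang et al. (2021) handle general matrices with the noisy power method of Hardt and Price (2014). Their guarantees depend on the eigengap or the rank, or have a worse dependence on the accuracy. Kotłowski and Neu (2019) and Blanchard et al. (2026) study cumulative regret against adversarial matrices. Noisy Chebyshev recurrences were analyzed by Xu et al. (2018). Lemma 2 is a gap-free analysis of that kind of iteration.

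Lower bounds for eigenvector computation with matrix-vector queries are due to Simchowitz et al. (2018), Braverman et al. (2020), and Bakshi and Narayanan (2023). They do not cover our setting, because a design can spread its measurements over the whole matrix. For general linear measurements, the closest result is that of Kacham and Woodruff (2023). At constant accuracy, they prove that $\Omega(\log n/\log\log n)$ rounds are needed with $n^{2-c}$ measurements per round. Corollary 2 gives the polynomial dependence on the accuracy.

Our instance is a linear-algebraic form of pointer chasing (Nisan and Wigderson, 1993). Lemma 5 adapts the density-restoring idea of Göös et al. (2017), which Mao et al. (2025) applied to discrete pointer chasing. For orthogonal matrices, that idea alone leaves a constant bias in every direction, and paths can interfere. The teams of Lemma 6 and the resolvent martingale of Lemma 7 address these two obstacles.

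## 6 Conclusion

For quadratic reward models, the cost of $R$ batches of human feedback is $(d+d^{3/2}/R^4)/\varepsilon^2$ labels, up to logarithms. An offline design is the first step of a nearly optimal method for every $R$. Each further batch then acts as one step of an accelerated eigensolver, and no selection rule does substantially better.

We have not optimized the logarithms. The curve for coarse accuracies $\varepsilon\gg1/n$, where the constraint $\|\Theta\|_F\le1$ becomes active, is not determined here.

## References

- Agarwal, A., Ghuge, R., and Nagarajan, V. (2022). Batched dueling bandits. arXiv:2202.10660.
- Andrews, D. and Mallows, C. (1974). Scale mixtures of normal distributions. *J. Roy. Statist. Soc. B*, 36.
- Bakshi, A. and Narayanan, S. (2023). Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*.
- Bertsekas, D. and Shreve, S. (1978). *Stochastic Optimal Control: The Discrete-Time Case*.
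- Blanchard, M., Ostrovskii, D., and Saha, A. (2026). Bandit PCA with minimax optimal regret. arXiv:2607.10936.
- Braverman, M., Hazan, E., Simchowitz, M., and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.
- Christiano, P. et al. (2017). Deep reinforcement learning from human preferences. *NeurIPS*.
- Diaconis, P. and Evans, S. (2001). Linear functionals of eigenvalues of random matrices. *Trans. AMS*, 353.
- Göös, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.
- Hardt, M. and Price, E. (2014). The noisy power method: a meta algorithm with applications. *NeurIPS*.
- Huang, B. et al. (2021). Optimal gradient-based algorithms for non-concave bandit optimization. arXiv:2107.04518.
- Kacham, P. and Woodruff, D. (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.
- Kotłowski, W. and Neu, G. (2019). Bandit principal component analysis. arXiv:1902.03035.
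- Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13.
- Latała, R. (2005). Some estimates of norms of random matrices. *Proc. AMS*, 133.
- Lattimore, T. and Hao, B. (2021). Bandit phase retrieval. arXiv:2106.01660.
- Maiti, A., Xu, Y., and Jamieson, K. (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- Mao, X., Yang, G., and Zhang, J. (2025). Gadgetless lifting beats round elimination: improved lower bounds for pointer chasing. *ITCS*.
- Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*, 22.
- Ruan, Y., Yang, J., and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
- Scheid, A., Boursier, E., Durmus, A., Jordan, M. I., Ménard, P., Moulines, E., and Valko, M. (2024). Optimal design for reward modeling in RLHF. arXiv:2410.17055.
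- Simchowitz, M., El Alaoui, A., and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Vershynin, R. (2018). *High-Dimensional Probability*.
- Xu, P., He, B., De Sa, C., Mitliagkas, I., and Ré, C. (2018). Accelerated stochastic power iteration. *AISTATS*.

## Appendix A: Proofs

### Proof of Lemma 1

Let $q=\sigma(x^\top\Theta y)\in[\sigma(-1),\sigma(1)]$. Read labels until the first 1, using $N$ labels. Then read fresh labels until the first 0, using $N'$ labels. With $h_j=\sum_{i=1}^j1/i$,
$$\mathbb Eh_{N-1}=\sum_{i\ge1}\frac{(1-q)^i}{i}=-\log q,\qquad \mathbb Eh_{N'-1}=-\log(1-q).$$
So $h_{N'-1}-h_{N-1}$ has mean $x^\top\Theta y$. Its fourth moment is bounded, since $N$ and $N'$ have uniformly exponential tails. Average $k$ independent copies. As $\mathbb E(N+N')=1/(q(1-q))<6$, a Chernoff bound gives the last claim. ∎

### Proof of Lemma 2

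Put $\Lambda=20/\eta$ and $\kappa=c_1\eta/t$, with $c_1=10^{-5}$. Let $\tau$ be the minimum of $t$ and the first $s$ with $\|y_s\|^2\ge\Lambda$.

Let $\Pi$ be the spectral projection of $X$ onto $[0,1]$, and set
$$\mathcal E_s=\|\Pi(Xy_s-y_{s-1})\|^2+y_s^\top\Pi(I-X^2)y_s .$$
Then $\mathcal E_s\ge\max\{0,\,y_s^\top(I-X)y_s\}$ and $\mathcal E_0\le1$. Expanding shows that $\mathcal E_s$ is symmetric in $y_s$ and $y_{s-1}$. Since $y_{s+1}-Xy_s=Xy_s-y_{s-1}+\xi_s$, it follows that
$$\mathbb E[\mathcal E_{s+1}\mid\text{past}]\le\mathcal E_s+\kappa\|y_s\|^2 .$$
Hence $\mathbb E\mathcal E_\tau\le1+\kappa t\Lambda\le2$, and $\mathcal E_\tau\le20=\eta\Lambda$ with probability at least $0.9$. It remains to show that $\|y_\tau\|^2\ge\Lambda$ with probability at least $0.8$.

Let $v$ be a top unit eigenvector of $X$, with eigenvalue $\cosh\varphi$. Then $\varphi\ge\sqrt\eta$. Put $a_s=\langle v,y_s\rangle$ and $b_s=e^{-\varphi s}(a_s-e^{-\varphi}a_{s-1})$. By (1),
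$$b_{s+1}=b_s+e^{-\varphi(s+1)}\langle v,\xi_s\rangle,$$
so $\mathbb E(b_\tau-b_0)^2\le\kappa t\Lambda/n=20c_1/n$. Also $|b_0|\ge0.1/\sqrt n$ with probability at least $0.9$. Thus $|b_\tau|\ge0.05/\sqrt n$ with probability at least $0.8$.

If $\|y_\tau\|^2<\Lambda$, then $\tau=t$ and $|b_\tau|\le2\sqrt\Lambda\,e^{-t\sqrt\eta}$. For $C_1$ large enough, this is less than $0.05/\sqrt n$. ∎

### Proof of Theorem 1 and Corollary 1

There are polynomially many readings, each of precision at least $n$. By Lemma 1, with probability $1-o(1)$ none exhausts its labels. We may therefore analyze the untruncated, unbiased readings.

By Fact 1, $\|\hat\Theta-\Theta\|\le\Delta$ with probability at least $0.95$. Assume this, and write $\lambda=\lambda_{\max}(\Theta)$. There are $O(n^{1/4}\log n)$ candidates in all. By Chebyshev's inequality, with probability $1-o(1)$ each of their rewards is read to within the relevant $w/16$.

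*Correctness.* We maintain the invariant
$$\hat\lambda-\Delta\le\ell\le x^\top\Theta x\le\lambda\le\ell+w\le\hat\lambda+\Delta,$$
which holds initially. In any stage $|z-\hat\lambda|\le\Delta$, so
$$D\succeq2\Delta I,\qquad zI-\Theta\preceq D\preceq zI-\Theta+4\Delta I .\tag{2}$$
In particular $X_z\succeq0$.

To apply $X_z$ to $y$, we read the $n$ coordinates of $\Theta g/\|g\|$, where $g=D^{-1/2}y$. At precision $k$, the first part of (2) bounds the covariance of $\xi_s$ by $C\|y_s\|^2I/(k\Delta^2)$. Our choice of $k$ therefore meets the noise condition of Lemma 2.

Suppose that $\lambda\ge z+w/4$. A top unit eigenvector $v$ of $\Theta$ has $v^\top Dv\le4\Delta$ by (2). Hence $\lambda_{\max}(X_z)\ge1+w/(16\Delta)\ge1+\eta$. By Lemma 2, except with probability $2^{-j-6}$, some candidate $g$ satisfies
$$g^\top(zI-\Theta)g\le\eta\,g^\top Dg .$$
By (2), its reward is at least $z-4\eta\Delta/(1-\eta)\ge z-w/16$. So some candidate is accepted.

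Consequently, if nothing is accepted then $\lambda\le\ell+3w/4$. Any accepted candidate has reward at least $z-3w/16\ge\ell+w/4$. The invariant persists in both cases, and at termination it gives regret at most $\varepsilon$. The total failure probability is at most $0.05+1/32+o(1)<1/4$.

*Cost.* Step 1 uses $O(n^3/\Delta^2)$ labels. In every stage $1/\eta\le128\sqrt n$. So a stage uses $O(\sqrt{\Delta/w}\log n)$ batches and
$$O\Big((j+6)\frac{n^2t^2}{\eta\Delta^2}\Big)=O\Big((j+6)\frac{n^2\log^2n}{w^2}\Big)$$
labels. Since $w\ge(4/3)^j\varepsilon$, the totals are at most $C_3\sqrt{\Delta/\varepsilon}\log n$ batches, for an absolute constant $C_3$, and $O(n^3/\Delta^2+n^2\log^2n/\varepsilon^2)$ labels.

If $R\ge C_3\log n$, take $\Delta=\varepsilon\min\{(R/(C_3\log n))^2,\sqrt n\}$. Otherwise take $\Delta=\varepsilon/2$, for which step 2 is empty. This proves the theorem. The two extreme values of $\Delta$ give the corollary. ∎

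### Proof of Lemma 3

Put $u_k=W^ke$ for $|k|\le K$. For $j\ne k$, the product $\langle u_j,u_k\rangle$ either vanishes or equals $\langle e,O^ie\rangle$, where $O=O_{2L}\cdots O_1$ is Haar and $1\le i\le K$. By conjugation invariance we may treat $e$ as uniformly random. Facts 3 and 4 then give $\mathbb E\langle u_j,u_k\rangle^2\le3/m$.

Since $K^2=o(m)$, with probability at least $0.99$ two things hold. The Gram matrix of the $u_k$ is at most $\frac32I$, and $\sum_{k\ne0}|\langle e,u_k\rangle|\le\frac12$. On this event, $y=\sum_k(1-|k|/K)u_k$ satisfies
$$\|y\|^2\le\tfrac32K,\qquad\|y-Wy\|^2\le3/K,\qquad\langle y,e\rangle\ge\tfrac12 .$$
For every $x$,
$$x^\top Hx=\|x\|^2-\tfrac12\|x-Wx\|^2+\tfrac{12}K\langle x,e\rangle^2.\tag{3}$$
Applying (3) to $y$ gives $\lambda_{\max}(H)\ge1+K^{-2}$. Applying it to a good $x$ then gives $\frac{12}K\langle x,e\rangle^2\ge\frac12\omega(x)^2$. ∎

### Proof of Lemma 4

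For a pair $(x,x')$ with blocks $x_i,x_i'$, the reward difference is a known number plus $\Delta\sum_i\langle B_i,O_i\rangle$. Here $B_i=x_ix_{i-1}^\top-x_i'x_{i-1}'^\top$, and $\sum_i\|B_i\|_F^2\le4$.

For each label, draw a fresh public copy $\zeta$ of the scale in Fact 2. Player $i$ writes $\Delta\langle B_i,O_i\rangle$ plus independent $\mathcal N(0,\zeta^2/(2L))$ noise. The sum of the noises is logistic. So the sign of the known number plus the sum of the messages is a correctly distributed label. The pairs of a batch are fixed in advance, so a batch takes two turns.

Let $\tilde O_i$ be $O_i$ plus independent $\mathcal N(0,v)$ entries, and let $\mathcal B$ be the final board. Then
$$\mathcal I\le I(O;\tilde O)+I(O;\mathcal B\mid\tilde O).$$
Comparison with pure noise bounds the first term by $\sum_i\|O_i\|_F^2/(2v)=Lm/v$.

For the second term, compare with the same protocol run on $\tilde O$. The perturbation $\tilde O-O$ is independent of $(O,\mathcal B)$, and each $\zeta$ is independent of its pair. The chain rule therefore bounds this term by
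$$\sum_{\text{labels}}\mathbb E\Big[\frac{L\Delta^2}{\zeta^2}\sum_i\langle B_i,O_i-\tilde O_i\rangle^2\Big]\le2LT\Delta^2v .$$
Optimizing over $v$ proves the claim. ∎

### Proof of Lemma 5

Initially $\mu=\nu$, so both teams are clean. After each turn, repeat the following step as long as the writing team is not clean and its rank is at most $\rho m$.

> Choose a probe with success probability $s>p$. Its player announces whether it succeeds. If it does, expose its query vectors in order.

If a rank exceeds $\rho m$, stop cleaning for good. The other team's law and subspaces are unaffected by these messages. Choosing a nearly best probe is a finite-horizon control problem on Borel spaces, so the choices here and below can be made universally measurable (Bertsekas and Shreve, 1978).

Consider $\mathcal D=\mathrm{KL}(\mu\|\nu)\ge0$, which starts at zero.

*Original messages.* An original turn raises $\mathbb E\mathcal D$ by the information that its messages carry about $O$, given the enlarged board. The appended messages are functions of $O$ and of earlier original messages, so conditioning on them can only lower this information. The total increase is therefore at most $\mathcal I$.

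*Cleaning steps.* The announcement raises the expected value of $\mathcal D$ by its entropy, which is at most $s\log(e/s)\le sc_0m/2$.

Suppose the probe succeeds. Let $\mu'$ be the law conditioned on success, and let $Z$ be the exposed trajectories. The chain rule gives
$$\mathrm{KL}(\mu'\|\nu)=\mathrm{KL}(\mu'_Z\|\nu_Z)+\mathbb E\,\mathrm{KL}\big(\mu'(\cdot\mid Z)\,\|\,\nu(\cdot\mid Z)\big).$$
By Haar invariance, $\nu(\cdot\mid Z)$ is the new reference measure. Success is determined by $Z$. It has probability $1$ under $\mu'$ and at most $e^{-c_0m}$ under $\nu$. So the first term on the right is at least $c_0m$.

Altogether, a step lowers the expected value of $\mathcal D$ by at least $sc_0m/2$ and raises the expected rank by at most $sL$. Since $s>p$, cleaning terminates almost surely. The expected sum of the final ranks is at most $2L\mathcal I/(c_0m)$. Markov's inequality bounds the probability that it exceeds $\rho m$. ∎

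### Proof of Lemma 6

Let $F_i$ be the orthogonal complement of $V_i$ and of the newly exposed inputs of player $i$. Then $O_iF_i=F_{i+1}$ for $i<L$. Given $\mathcal H$, the matrices remain independent.

Call $\mathcal H$ *bad for $i$* if some unit $w\in F_i$ and some $E$ with $\dim E\le m/128$ satisfy
$$\mathbb P\big(\|P_EO_iw\|>1/4\mid\mathcal H\big)>1/16 .$$
Once the other matrices are fixed, generating $\mathcal H$ and then testing such a pair $(w,E)$ is a probe at player $i$. It succeeds with probability at most $p$. Hence $\mathcal H$ is bad for $i$ with probability at most $16p$.

Condition on a history that is bad for no player, and let $w\in F_i$ be a unit vector.

*Mean.* Taking $E$ to be the span of $\mathbb EO_iw$ gives $\|\mathbb EO_iw\|\le\frac14+\frac1{16}\le\frac12$. The mean of a product of independent matrices is the product of their means, which proves the first claim.

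*Second moment.* Let $\Sigma=\mathbb E(O_iw)(O_iw)^\top$, and let $E$ be the span of its eigenvectors with eigenvalue above $128/m$. Since $\operatorname{tr}\Sigma=1$, we have $\dim E\le m/128$. Therefore
$$\Sigma\preceq\tfrac{128}mI+P_E\Sigma P_E,\qquad\operatorname{tr}(P_E\Sigma P_E)\le\tfrac1{16}+\tfrac1{16}\le\tfrac12,$$
and $P_E\Sigma P_E$ is supported on $O_iF_i$.

The map $\Sigma\mapsto\mathbb EO_i\Sigma O_i^\top$ is linear and monotone, and it fixes $I$. By induction, for a unit vector $v\in F_1$, the second moment of $O_i\cdots O_1v$ is at most
$$\frac{128}m\sum_{k<i}2^{-k}\,I+\Sigma_i,$$
where $\Sigma_i\succeq0$ is supported on $O_iF_i$ and has trace at most $2^{-i}$. Take $i=L$ and use $2^{-L}\le1/m$. ∎

### Proof of Lemma 7

*Deterministic bounds.* Both resolvents have norm at most $K$. Let $Q=I-M^\top M$ and $Q'=I-MM^\top$, which are orthogonal projections. For $y=Ga$ we have $y-a=zMy$. Taking squared norms gives
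$$2\langle a,Ga\rangle-\|a\|^2=(1-z^2)\|y\|^2+z^2\|Qy\|^2\ge\|Qy\|^2.\tag{4}$$
If $a=Q'a$, then $\langle a,Ga\rangle=\|a\|^2$, because $Q'M=0$. The same statements hold for $M^\top$, with $Q$ and $Q'$ exchanged. They yield
$$\|QGQ'\|\le1,\qquad\|GQ'\|\le\sqrt K,\qquad\|QG\|\le\sqrt K,\tag{5}$$
$$\|QGa\|^2\le2\langle a,Ga\rangle,\qquad\|GQ'\|_F^2\le2\operatorname{tr}G .\tag{6}$$
For the last bound, sum the transposed form of (4) over an orthonormal basis.

*Expansion.* Let $Q'_{\mathsf A}\preceq Q'$ be the public projection onto the range of $N_{\mathsf A}$, and put $S=zQ_{\mathsf A}GQ'_{\mathsf A}$. By (5), $\|S\|\le1$. Since $Q_{\mathsf A}Q'_{\mathsf A}=0$ and $G=I+zGM$, the matrix $S$ factors through $MQ'_{\mathsf A}$. Its rank is thus at most the rank of team $\mathsf B$, and so at most $\rho m$.

Fix a unit vector $a$. Define $v_1=Q_{\mathsf A}Ga$, $w_j=U_{\mathsf A}v_j$ and $v_{j+1}=Sw_j$. Then $\|v_j\|\le\|v_1\|\le\sqrt K$. Iterating $G^{\mathsf A}=G+zG^{\mathsf A}N_{\mathsf A}G$ gives
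$$(G^{\mathsf A}-G)a=z\sum_{j=1}^LGw_j+zG^{\mathsf A}w_{L+1}.\tag{7}$$

*Geometric decay.* Let $E$ be the row space of $S$, and let $v$ be a unit vector in the range of $S$. Given $O_1,\dots,O_{L-1}$, testing whether $\|P_EU_{\mathsf A}v\|>1/4$ is a probe at player $L$. Take a union bound over a $\frac12$-net of such vectors $v$. Except with probability $5^{\rho m}p\le e^{-c_0m/6}$, the map $SU_{\mathsf A}$ has norm at most $1/2$ on the range of $S$. Hence
$$\|v_j\|_{L^2}\le\big(2^{2-j}+e^{-c_0m/12}\big)\|v_1\| .\tag{8}$$
Put $\delta=17L^{3/2}/\sqrt m$, so that $\beta=3KL\delta$. By (8), the last term of (7) has $L^2$ norm at most $\delta$.

*Returns to earlier queries.* For the analysis only, expose the Gram–Schmidt directions of $v_1,\dots,v_L$ in order. Use an arbitrary new direction of $V_1^\perp$ whenever a residual vanishes. Let $\Pi_j$ project onto the first $j$ directions, and split
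$$w_j=w_j^\parallel+w_j^\perp,\qquad w_j^\parallel=U_{\mathsf A}\Pi_{j-1}v_j .$$
Both parts lie in the range of $Q'$. Both $v_j$ and $\Pi_j$ are known before the $j$-th exposure, so Lemma 6 applies to $w_j^\perp$. It gives
$$\mathbb E\|\Pi_jSw_j^\perp\|^2\le\big(257L/m+16Lp\big)\|v_1\|^2 .$$
We also have $w_1^\parallel=0$ and $\|w_{j+1}^\parallel\|\le\|w_j^\parallel\|+\|\Pi_jSw_j^\perp\|$. Therefore
$$\|w_j^\parallel\|_{L^2}\le\delta\|v_1\|\qquad(j\le L).\tag{9}$$

*Mean.* By (9) and Lemma 6,
$$\|\mathbb Ew_j\|\le(\delta+2^{-L}+16Lp)\|v_1\|\le2\delta\sqrt K .$$
By (5) and (7), $\|(\mathbb EG^{\mathsf A}-G)a\|\le2KL\delta+\delta\le\beta$. This proves the first claim.

*Second moment.* Take $a=e$. By (5) and (9), $\|Gw_j^\parallel\|_{L^2}\le K\delta$. Lemma 6 gives
$$\mathbb E\|Gw_j^\perp\|^2\le\frac{257}m\|GQ'\|_F^2\,\mathbb E\|v_j\|^2+16LpK^2 .$$
By (8), $\sum_{j\le L}\|v_j\|_{L^2}\le5\|v_1\|$. The triangle inequality in (7) now yields
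$$\|(G^{\mathsf A}-G)e\|_{L^2}\le5\sqrt{257/m}\;\|GQ'\|_F\,\|v_1\|+\beta .$$
Squaring and applying (6) proves the second claim. ∎

### Proof of Theorem 2

We choose $C_2\ge24$ at the end of the proof. Given $C_2$, choose $c_2$ so small that $K\le n^{1/4}$, that $4R\beta\le1$, and that Lemma 5 fails with probability at most $0.01$. This is possible because $R\beta=O(C_2R^2L^4/\sqrt n)$. The constants $C$ below do not depend on $C_2$.

Let $\mathcal F_t$ be the enlarged board after turn $t$, and let $G_t$ be the corresponding public resolvent, so that $G_0=I$. Let $\tau$ be the first $t$ at which a team is not clean, or $\langle e,G_te\rangle>400$, or $\operatorname{tr}G_t>800m$.

Let $\Gamma_t$ be $G^{\mathsf A}$ or $G^{\mathsf B}$, according to the team that writes in turn $t$. It depends only on that team's true product and on the other team's public restriction. It is therefore the same matrix before and after the turn. Define the martingale
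$$Z_t=I+\sum_{s\le t\wedge\tau}\Big(\mathbb E[\Gamma_s\mid\mathcal F_s]-\mathbb E[\Gamma_s\mid\mathcal F_{s-1}]\Big).$$
Whenever both teams are clean at time $s$, Lemma 7 places both $\mathbb E[\Gamma_s\mid\mathcal F_s]$ and $\mathbb E[\Gamma_{s+1}\mid\mathcal F_s]$ within $\beta$ of $G_s$. Telescoping gives, for $1\le t\le\tau\wedge2R$,
$$\big\|Z_t-\mathbb E[\Gamma_t\mid\mathcal F_t]\big\|\le2t\beta\le1 .$$
If both teams are clean at time $t$, it also gives $\|Z_t-G_t\|\le1$.

*The process rarely stops.* Identity (4) holds for any partial isometry, so $\Gamma_t$ has a nonnegative quadratic form. Thus $1+\langle e,Z_te\rangle$ and $1+\operatorname{tr}Z_t/(2m)$ are nonnegative martingales that start at $2$. By the maximal inequality, each exceeds $400$ with probability at most $1/200$. If $\tau\le2R$ and both teams are clean at $\tau$, then one of them does exceed $400$. Hence $\mathbb P(\tau\le2R)\le0.02$.

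*The public orbit is short.* Up to time $\tau$, Lemma 7 bounds the conditional second moment of each increment of $Z_te$ by $C$. So $\mathbb E\|Z_{2R}e\|^2\le CR$. With probability at least $0.97$, we therefore have $\tau>2R$ and
$$\|y\|\le C\sqrt R,\qquad\text{where }y=G_{2R}e .$$

*The output is not good.* Let $x$ be the output, with $\|x\|\le1$, and let $\bar x$ be its restriction to blocks $0$ and $L$. Since $e=(I-zM)y$,
$$\langle x,e\rangle=\big\langle(I-zU^\top)\bar x,\,y\big\rangle+z\big\langle\bar x,(N_{\mathsf A}+N_{\mathsf B})y\big\rangle .\tag{10}$$
On $\{\tau>2R\}$, inequality (6) gives $\|Qy\|^2\le800$. Both $\bar x$ and $y$ are public, so we may apply Lemma 6 with the empty history. The last term of (10) then has conditional second moment at most $C/m$. Outside a further event of probability $0.01$, its absolute value is at most $C/\sqrt m\le C\omega(x)$.

Telescoping through each team and using the Cauchy–Schwarz inequality gives $\|\bar x-U\bar x\|\le\sqrt L\,\|x-Wx\|$. Hence
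$$\|(I-zU^\top)\bar x\|\le1/K+\sqrt L\,\|x-Wx\|\le\sqrt{L+1}\;\omega(x).$$
So with probability at least $0.96$, (10) gives $|\langle x,e\rangle|\le C\sqrt{RL}\,\omega(x)$. For $C_2$ large enough, this is less than $\sqrt{K/24}\,\omega(x)$. By Lemma 3, the output is good with probability at most $0.05$. ∎

### Proof of Theorem 3

*The term $n^2/\varepsilon^2$.* Let $u$ be uniform on the unit sphere, and compare $\Theta=0$ with $\Theta=4\varepsilon uu^\top$. Consider the event $\langle\hat x,u\rangle^2\ge3/4$. Its probability is at most $4/(3n)$ in the first case and at least $3/4$ in the second. By Pinsker's inequality, the divergence between the two joint laws of $u$ and the history is at least $1/2$.

On the other hand, $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\sigma(s)))\le s^2/8$. Under $\Theta=0$ the pairs are independent of $u$, and Fact 4 gives
$$\mathbb E\big(\langle u,x\rangle^2-\langle u,x'\rangle^2\big)^2\le6/n^2 .$$
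So the divergence is at most $12T\varepsilon^2/n^2$, and $T\ge n^2/(24\varepsilon^2)$. This already proves the theorem when $R>c_2n^{1/4}/\log^2n$.

*The term $n^3/(R^4\varepsilon^2)$.* For smaller $R$, take $K$ from Theorem 2, and let $\Theta=\Delta H$ with $\Delta=2K^2\varepsilon$. Then
$$\|\Theta\|_F\le2K^2\varepsilon(\sqrt n+1)\le4n\varepsilon\le1,$$
so Assumption 1 holds. An output with regret at most $\varepsilon$ is a good vector. Lemma 4 and Theorem 2 therefore force $3L\Delta\sqrt{mT}\ge c_2n^2/\log^3n$. Since $m\le n/(2L)$ and $\Delta\le CR^2L^2\varepsilon$,
$$T\ge\frac{c\,n^3}{R^4\varepsilon^2\log^{11}n}.$$
Averaging the two bounds completes the proof. ∎

### Proof of Corollary 2

Take $K$ from Theorem 2, and choose $c$ so that the required error is at most $1/(4K^2)$. Write $H=\frac{12}Kee^\top+\sum_iH_i$, where $H_i$ depends only on $O_i$.

(a) Run the algorithm on $A=H+n^{-3}\sum_iY_i$, where the $Y_i$ are independent standard Gaussian vectors in the space of symmetric matrices. With probability $1-o(1)$ we have $\|A-H\|\le1/n$. In that case $\|A\|\le2$, and a successful output is good for $H$.

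By Gram–Schmidt, we may assume that all measurement matrices are symmetric and orthonormal. For a measurement $B$, player $i$ writes $\langle B,H_i+n^{-3}Y_i\rangle$. Orthonormality makes the noise in each message a fresh $\mathcal N(0,n^{-6})$ variable, so each message carries $O(\log n)$ nats. Thus $k$ measurements in $R$ rounds give a protocol with $2R$ turns and $\mathcal I=O(k\log^2n)$. Apply Theorem 2.

(b) Stream the known entries of $H$, followed by those of $H_1,\dots,H_{2L}$ in order. Each player runs the algorithm on its own entries and writes the memory state. A pass takes two turns. With $s$ bits of memory, $\mathcal I\le2LRs$. Apply Theorem 2. ∎

## Appendix B: Supplementary Theorems

**Fact 1** (Latała, 2005). If $X$ has independent centered entries, then
$$\mathbb E\|X\|\le C\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\Big].$$

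**Fact 2** (Andrews and Mallows, 1974). There is a positive random variable $\zeta$ such that $\zeta Z$ has distribution function $\sigma$, where $Z$ is an independent standard Gaussian.

We also use $\mathbb E\zeta^{-2}\le1/2$. To see this, note that
$$\sigma'(s)=(2\pi)^{-1/2}\,\mathbb E\big[\zeta^{-1}e^{-s^2/(2\zeta^2)}\big]=\tfrac14-\tfrac{s^2}{16}+O(s^4).$$
Monotone convergence in $(\sigma'(0)-\sigma'(s))/s^2$ gives $\mathbb E\zeta^{-3}=\sqrt{2\pi}/8$. Jensen's inequality then gives the bound.

**Fact 3** (Diaconis and Evans, 2001). If $O$ is Haar on the orthogonal group of $\mathbb R^m$ and $1\le i\le m/4$, then $\mathbb E(\operatorname{tr}O^i)^2\le i+1$.

**Fact 4** (standard; see Vershynin, 2018). The unit sphere of $\mathbb R^k$ has a $\frac12$-net of size at most $5^k$. If $u$ is uniform on this sphere and $f$ is 1-Lipschitz, then $\mathbb P(f(u)>\mathbb Ef(u)+s)\le2e^{-cks^2}$. For every matrix $A$,
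$$\mathbb E(u^\top Au)^2=\frac{(\operatorname{tr}A)^2+\operatorname{tr}(A^2)+\|A\|_F^2}{k(k+2)} .$$
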